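# A Lower Bound on Block Reads for High Dimensional Quadratic Programs in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy block coordinate descent (GBCD) method of Thoppe, Borkar and Garg minimizes a dense convex quadratic in $n$ variables. The matrix is stored as $m$ blocks of $d$ rows, and each iteration reads one block. We ask how many reads an arbitrary method needs. The method may preprocess the matrix into $n^{2-\Omega(1)}$ read-only bits, choose the partition, cache half the blocks, select blocks adaptively and compute without limit. Its remaining writable memory is $n\,\mathrm{polylog}\,n$ bits. We prove that relative error $\epsilon\le1/2$ at condition number $\kappa\ge100$ costs $\Omega(m\sqrt\kappa\log(1/\epsilon))$ reads, provided $d\ge\kappa$ and $\sqrt\kappa\log(1/\epsilon)$ lies between a large constant and $\log n/\log\log n$. In this range the bound is tight. In particular, the conditioning factor in the GBCD guarantee cannot be improved beyond its square root. The hard instance is a Wishart matrix. For a fixed number of sweeps and $m,d\to\infty$, we determine the best convergence exponent on this instance within a factor of eight, for every fixed cache fraction.

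## 1. Introduction

When the matrix of a quadratic program is far larger than main memory, a solver spends much of its time fetching rows from disk. Thoppe, Borkar and Garg (2014), henceforth TBG, studied this situation in what they call the finite main memory setup. The rows are partitioned once into blocks, and each iteration loads one block. They proposed the GBCD method, observed that it outperforms conjugate gradient on some inputs, and left the choice of the best partition open.

This setup gives a solver freedoms that conjugate gradient does not use. It can group the rows to suit the matrix, precompute information about the blocks, and revisit useful blocks while skipping others. TBG examined the possibilities within a family of projection methods. Here we bound what these freedoms can achieve without assuming anything about the form of the updates.

### 1.1. Preliminaries

The unconstrained quadratic program (UQP) is
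$$\min_{x\in\mathbb R^n}\ \tfrac12x^tPx-x^tq,$$
with $P$ symmetric positive definite and $q\ne0$. Its solution is $x_{\rm opt}=P^{-1}q$. Write $\|x\|_P^2=x^tPx$, and let $\kappa(P)$ be the condition number. An estimate $\hat x$ is *$\epsilon$-close* if
$$\mathcal E:=\|\hat x-x_{\rm opt}\|_P/\|x_{\rm opt}\|_P\le\epsilon .$$
This is the error measure of TBG with the origin as initial guess.

Throughout, $n=md$ and $\Pi$ is a partition of the rows into $m$ blocks of $d$ rows. A *sweep* is $m$ block reads. Let $\mathrm{diag}_\Pi(P)$ be the block diagonal part of $P$, and set
$$\lambda_\Pi:=\lambda_{\min}\big(\mathrm{diag}_\Pi(P)^{-1}P\big)\ \ge\ 1/\kappa(P).\tag{1}$$
TBG prove that GBCD finds an $\epsilon$-close solution in $O(m\lambda_\Pi^{-1}\log(1/\epsilon))$ reads. All logarithms are natural.

### 1.2. The Computational Setup

A **block method** with parameters $(a,s,b)$ works as follows.

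1. **Preprocessing.** Before $q$ is known, it inspects all of $P$ at no cost and writes a read-only *advice* string of $a$ bits. The advice determines $\Pi$ and a set of at most $b$ blocks that start in the cache.
2. **Iteration.** Between iterations it holds the advice, $q$, a *state* of $s$ bits, and a *cache* of at most $b$ unaltered blocks. From these it selects any block and reads it. It then rewrites the state and decides which blocks to keep.
3. **Output.** After $T$ reads it outputs a function of the advice, $q$ and the state.

Each step may be any Borel function of the exact real data at hand, the iteration number, and a random string independent of the input. Anything written to disk after preprocessing counts towards $s$.

With words of $O(\log n)$ bits, GBCD has $s=O(n\log n)$ for its iterate and gradient, $a=O(nd\log n)$ for its partition and inverted diagonal blocks, and $b=0$. Block Kaczmarz, accelerated coordinate descent and preconditioned conjugate gradient are also block methods, with any stored preconditioner counted as advice.

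### 1.3. Contributions and Outline

Section 2 surveys earlier work. Sections 3 and 4 show that reading a fraction of the rows of a Wishart matrix leaves an almost equally hard problem, and that this argument can be iterated. Section 5 deduces the main result. If $m\ge4$, $b\le m/2$, $a\ge n$, $s\ge n\log n$, $\kappa\ge100$ and $\epsilon\le1/2$, then every block method needs
$$T\ \ge\ m\left(c\,\min\left\{\sqrt{\min(\kappa,d)}\,\log\frac1\epsilon,\ \ \frac{\log(n^2/a)}{\log(\kappa s/n)}\right\}-1\right)\tag{2}$$
reads on some UQP with $\kappa(P)\le\kappa$. Here $c>0$ is an absolute constant. Section 6 draws the consequences for partitioning and proves the factor-eight result for caching. Section 7 concludes.

## 2. Survey of Existing Bounds and Research Gaps

### 2.1. Upper Bounds

Accelerated randomized block coordinate descent needs $O(m\lambda_\Pi^{-1/2}\log(1/\epsilon))$ reads in exact arithmetic (Nesterov 2012; see also Tu et al. 2017). Our benchmark is the Chebyshev method, whose worst-case rate is that of conjugate gradient.

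**Fact 1.** *For $\kappa>1$ and $j\ge1$, there is a polynomial $p$ of degree $j-1$ such that $1-\lambda p(\lambda)$ has all its roots in $[1/\kappa,1]$ and is bounded there in absolute value by $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$.*

Suppose the spectrum of $P$ lies in $[1/\kappa,1]$. Horner's rule evaluates $p(P)q$ in $j-1$ sweeps using two vectors. The coefficients of $p$ are at most $(1+\kappa)^j$ in magnitude. Hence rounding to $O(j\log(2\kappa)+\log(n/\epsilon))$ bits per entry, relative to $\|q\|$, changes $\mathcal E$ by at most $\epsilon/n$. This gives a block method with $O(m\sqrt\kappa\log(1/\epsilon))$ reads for $\epsilon\le1/2$.

### 2.2. Oracle Lower Bounds

A method that sees $P$ only through matrix-vector products needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ of them. Nemirovski and Yudin (1983) proved this for deterministic methods. For randomized methods, the work of Simchowitz (2018) and Braverman et al. (2020) was completed by Dereziński, Epperly and Meyer (2026); see also Shamir (2026). These arguments allow unlimited memory, so they cannot give more than $m$ block reads, after which $P$ is known.

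Lee and Sidford (2013) and Hannah, Feng and Yin (2018) prove lower bounds for coordinate methods. They restrict the iterates to spans of partial gradients, and so do not cover methods that inspect the rows themselves.

### 2.3. Lower Bounds on Data Access and Memory

Dereziński, Musco and Yang (2024) show that $\Omega(n^2)$ entries must be read, which is the order of one sweep. Dagan, Kur and Shamir (2019) prove a quadratic memory bound for one pass, and Arjevani and Shamir (2015) a quadratic communication bound for one round. Sharan, Sidford and Valiant (2019) and OpenAI (2026) treat fresh samples that cannot be revisited. Input/output bounds such as those of Kwasniewski et al. (2021) concern prescribed factorization algorithms.

The time-space tradeoffs of Abrahamson (1991) allow arbitrary access, but they concern exact computation and exploit outputs that are longer than the memory. When the output fits in memory, as it does here, general methods such as that of Beame et al. (2003) reach only polylogarithmically many readings of the input. Hao, Huang and Liu (2026) discuss this barrier.

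### 2.4. The Research Gap

We know of no earlier bound exceeding one sweep for a method that may reread rows of a well-conditioned UQP in an order of its own choosing and process them arbitrarily.

Our proof borrows three ideas. Braverman et al. (2020) used the closure of the Wishart family under Schur complements to prove query lower bounds. Viola and Wigderson (2009) eliminated a message from a pointer jumping protocol by sharing it among many instances, and Chung et al. (2020), among others, remove advice in a similar way. Cutting a computation into epochs and enumerating its access patterns is standard for branching programs (Beame et al. 2003).

The new ingredients are a low-rank resampling of a Wishart matrix that preserves the rows just read, and a determinant potential. Together they lose only a factor $1+O(\kappa^{-1/2})$ in accuracy per epoch when $d\ge\kappa$.

## 3. What Does a Partial Read Leave Hidden?

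### 3.1. Wishart Matrices

Let $W_h(p)$ be the law of $GG^t$, where $G$ is an $h\times p$ standard Gaussian matrix and $p\ge h$. It is orthogonally invariant and has density
$$\zeta_h(p)^{-1}\det(P)^{(p-h-1)/2}e^{-\operatorname{tr}P/2},\qquad \zeta_h(p)=2^{hp/2}\pi^{h(h-1)/4}\prod_{i=0}^{h-1}\Gamma\Big(\frac{p-i}2\Big).$$
This formula defines a probability density for every real $p>h-1$. For any matrix $Q$, put $\Delta(Q):=\det(Q^tQ)$.

Given an orthogonal decomposition $\mathbb R^h=S\oplus C$ with $\dim S=r$ and $\dim C=g$, write
$$A=P_{SS},\qquad B=P_{CS}A^{-1},\qquad \tilde P=P_{CC}-BAB^t .$$
Then
$$\|x\|_P^2=\|x_S+B^tx_C\|_A^2+\|x_C\|_{\tilde P}^2.\tag{3}$$
The pair $(A,B)$ determines the restriction $P|_S$, that is, the map $x\mapsto Px$ on $S$.

**Fact 2** (Muirhead 1982, Theorems 3.2.10 and 3.2.11). *Let $P\sim W_h(p)$.*

*(a) We have $A\sim W_r(p)$. Given $A$, the rows of $B$ are independent $N(0,A^{-1})$ vectors. The matrix $\tilde P\sim W_g(p-r)$ is independent of $(A,B)$.*

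*(b) For a fixed $h\times\ell$ matrix $Q$ of rank $\ell$, $\det(Q^tP^{-1}Q)$ has the law of $\Delta(Q)/\det W$, where $W\sim W_\ell(p-h+\ell)$.*

**Fact 3.** *The function $\zeta_\ell$ is nondecreasing on $[\ell+1,\infty)$. If $W\sim W_\ell(p)$, $p>\ell$ and $v\ge0$, then*
$$\mathbb E(\det W)^v=\frac{\zeta_\ell(p+2v)}{\zeta_\ell(p)}\le(p+2v)^{v\ell}.$$
*If moreover $p>\ell+2v$, then $\mathbb E(\det W)^{-v}\le(p-\ell-2v)^{-v\ell}$.*

Indeed, the standard bounds $\log(x-\frac12)<\Gamma'(x)/\Gamma(x)<\log x$ place the derivative of $\log\zeta_\ell(p)$ between $\frac\ell2\log(p-\ell)$ and $\frac\ell2\log p$. Integration gives each claim.

**Fact 4** (Davidson and Szarek 2001, Theorem II.13). *Let $p\ge h$ and $y>0$. With probability at least $1-2e^{-y^2/2}$, all singular values of an $h\times p$ standard Gaussian matrix lie within $\sqrt h+y$ of $\sqrt p$.*

### 3.2. Elimination Nearly Preserves Volume

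Fix positive integers $\nu,g_0,u$ with
$$10u\le\nu\le n,\qquad 10u\le g_0\le n.\tag{4}$$
Here $\nu$ controls the conditioning, $g_0$ is the number of rows missed during an epoch, and $u$ is the order of the moments we use. Set
$$\eta=\frac un,\qquad \Lambda=\frac{g_0+\nu+2u}{g_0-8u}.$$
For the rest of this section, assume that $h\le n$, $P\sim W_h(h+\nu)$, $1\le\ell\le u$ and $g\ge g_0-3u$. The last condition gives
$$\frac{g+\nu+5u}{g-5u}\le\Lambda.\tag{5}$$

If the columns of $Q$ are right hand sides lying in $S$, exact minimization over $S$ leaves the residuals $-BQ$. These rarely span a much smaller volume than $Q$ does.

**Lemma 1.** *Let $Q$ have $\ell$ linearly independent columns, all in $S$. For $0\le v\le2u$,*
$$\mathbb E\,\Delta(BQ)^{-v}\le\big(\Lambda^\ell/\Delta(Q)\big)^v.$$

*Proof.* Given $A$, the $g$ rows of $BQ$ are independent $N(0,Q^tA^{-1}Q)$ vectors. By Fact 2(b), $\Delta(BQ)$ therefore has the law of $\Delta(Q)\det W/\det W'$, with independent $W\sim W_\ell(g)$ and $W'\sim W_\ell(g+\nu+\ell)$. Apply Fact 3 and (5), noting that $\ell+2v\le5u$. ∎

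We will need to round the span of these residuals to a finite list of subspaces. Below, $V_Y$ denotes the component of $V$ in $Y$.

**Lemma 2.** *There is a family $\mathcal N$ of at most $(3n)^{n\ell}$ subspaces of $C$, each of dimension $\ell$, such that every $g\times\ell$ matrix $V$ satisfies $\Delta(V_Y)\ge e^{-\eta\ell}\Delta(V)$ for some $Y\in\mathcal N$.*

*Proof.* Take a maximal set of $g\times\ell$ matrices with orthonormal columns that is $1/n$-separated in spectral norm. By volume comparison it has at most $(2n+1)^{g\ell}$ members. Let $\mathcal N$ consist of their column spaces.

Write $V=U_0M$, where $U_0$ has orthonormal columns, and choose a member $U$ within $1/n$ of $U_0$. For every unit vector $z$,
$$z^tU^tU_0z=1-\tfrac12\|Uz-U_0z\|^2\ge1-\frac1{2n^2}.$$
This bounds every singular value of $U^tU_0$ from below, so $\det(U^tU_0)^2\ge e^{-2\ell/n^2}\ge e^{-\eta\ell}$. ∎

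### 3.3. Resampling the Unread Part

Split $C=Y\oplus D$ orthogonally, with $\dim Y=\ell$, and split the rows of $B$ into $B_Y$ and $B_D$ accordingly. Put
$$R=\tilde P_{YY},\qquad Z=\tilde P_{DY}R^{-1},\qquad \Sigma=\tilde P_{DD}-ZRZ^t .$$
Define a positive definite matrix $P'$ on $S\oplus D$, and linear maps $J$ and $K$, by
$$\|z\|_{P'}^2=\|z_S+B_D^tz_D\|_A^2+\|z_D\|_\Sigma^2,$$
$$Jx=(x_S+B_Y^tx_Y,\ x_D),\qquad Kx=x_Y+Z^tx_D .$$

The pair $\xi_Y:=(P',B_Y)$ carries the same information as $(A,B,\Sigma)$. By two applications of Fact 2(a), $(R,Z)$ is independent of $\xi_Y$, and
$$R\sim W_\ell(g+\nu),\qquad Z=GR^{-1/2},\tag{6}$$
where $G$ is a $(g-\ell)\times\ell$ standard Gaussian matrix independent of $R$. Redrawing $(R,Z)$ changes none of $P|_S$, $P'$ and $J$. The next lemma shows that it amounts to redrawing a right hand side for $P'$.

**Lemma 3.** *We have*
$$P=J^tP'J+K^tRK.\tag{7}$$
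*For $q\in S$, put $q'=(q,\ ZB_Yq)\in S\oplus D$. Then for every $x$,*
$$\|Jx-P'^{-1}q'\|_{P'}\le\|x-P^{-1}q\|_P .$$

*Proof.* Applying (3) to $P$ and then to $\tilde P$ gives
$$\|x\|_P^2=\|x_S+B_Y^tx_Y+B_D^tx_D\|_A^2+\|x_Y+Z^tx_D\|_R^2+\|x_D\|_\Sigma^2,$$
which is (7). Let $x^*=P^{-1}q$, $v=P'Jx^*$ and $y=RKx^*$. In the coordinates $(S,Y,D)$,
$$(q,0,0)=J^tv+K^ty=(v_S,\ B_Yv_S+y,\ v_D+Zy).$$
Thus $v=q'$, that is, $Jx^*=P'^{-1}q'$. By (7), $\|J(x-x^*)\|_{P'}\le\|x-x^*\|_P$. ∎

The matrix $P'$ is not exactly Wishart, and it is dependent on $B_Y$. A change of measure repairs both defects.

**Lemma 4.** *Let $\mu$ be the law of $(P',B_Y)$. Let $\mu_0$ be the product of $W_{h-\ell}(h-\ell+\nu)$ and the law of $B_Y$. Then $\mu$ has a positive density $\omega$ with respect to $\mu_0$, and*
$$\mathbb E_\mu\,\omega^{\eta/4}\le(3n)^{n\ell}.$$

*Proof.* Put $N=h+\nu$. By Fact 2(a), the conditional law of $(B_D,\Sigma)$ given $(A,B_Y)$ is the same under both measures. It therefore suffices to compare the laws of $(A,B_Y)$. Under $\mu$ this pair has density
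$$\frac{(2\pi)^{-r\ell/2}}{\zeta_r(N)}\det(A)^{(N+\ell-r-1)/2}\exp\Big(-\tfrac12\operatorname{tr}\big[A(I+B_Y^tB_Y)\big]\Big).$$
Let $H=\det(I+B_Y^tB_Y)\ge1$. Integrating out $A$ shows that $B_Y$ has density
$$(2\pi)^{-r\ell/2}\,\frac{\zeta_r(N+\ell)}{\zeta_r(N)}\,H^{-(N+\ell)/2}.\tag{8}$$
Under $\mu_0$, the matrix $A\sim W_r(N-\ell)$ is independent of $B_Y$. Hence
$$\omega=\frac{\zeta_r(N-\ell)}{\zeta_r(N+\ell)}\det(A)^\ell H^{(N+\ell)/2}e^{-\operatorname{tr}(B_YAB_Y^t)/2}\le\det(A)^\ell H^{2n}.$$
Here we used Fact 3, together with $N-\ell\ge N-2u\ge r+1$ and $N+\ell\le3n$.

Expression (8) also integrates to one when $N$ is replaced by $N-2u$. Therefore
$$\mathbb E_\mu H^u=\frac{\zeta_r(N+\ell)}{\zeta_r(N)}\cdot\frac{\zeta_r(N-2u)}{\zeta_r(N-2u+\ell)}\le(N+\ell)^{r\ell/2}\le(3n)^{n\ell}.$$
Fact 3 also gives $\mathbb E_\mu\det(A)^{\eta\ell/2}\le(3n)^{n\ell}$. Since $\omega^{\eta/4}\le\det(A)^{\eta\ell/4}H^{u/2}$, the Cauchy–Schwarz inequality finishes the proof. ∎

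## 4. Relays and Their Success Probability

We first study methods that have a fixed schedule but must solve for several right hand sides at once.

**Definition 1.** A *$(k,\ell)$-relay* on $\mathbb R^h$ has fixed subspaces $S_1,\dots,S_k$, each of dimension at most $n-g_0$. Starting from a constant $\sigma_0$, it computes messages
$$\sigma_j=F_j(\sigma_{j-1},P|_{S_j})\in\{0,1\}^{(s+n)\ell},\qquad j=1,\dots,k,$$
where the $F_j$ are Borel maps. It outputs an $h\times\ell$ matrix $X$ that is a function of $\sigma_k$. The relay *solves* an $h\times\ell$ matrix $Q$ if every column of $X-P^{-1}Q$ has $P$-norm at most one.

The maps may be designed with full knowledge of $Q$. Put
$$L=\big\lceil\eta^{-3}\big(s/n+10\log(3n)\big)\big\rceil,\qquad \theta_k=(\nu+3u)(\Lambda e^\eta)^{2k+1}.\tag{9}$$

To remove the first round of a relay, we redraw $(R,Z)$ independently $L$ times. All $L$ instances have the same first message, so the cost of guessing it is shared among them. By Lemma 3, they form a single instance with matrix $P'$ and $L\ell$ right hand sides.

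**Lemma 5.** *Suppose $\ell L^k\le u$ and $n-\ell\le h\le n$. Let $P\sim W_h(h+\nu)$, and let $Q$ be a fixed $h\times\ell$ matrix of rank $\ell$. Every $(k,\ell)$-relay solves $Q$ with probability at most*
$$\big(\theta_k^{\,\ell}/\Delta(Q)\big)^u.$$

*Proof.* We induct on $k$, for all admissible $h$ and $\ell$ simultaneously.

*Base case.* If $k=0$, then $X$ is constant. Let $S$ be the span of the columns of $Q$ and $X$, so that $g\ge n-3\ell\ge g_0-3u$. The $C$-component of $E=X-P^{-1}Q$ is $\tilde P^{-1}BQ$. By (3),
$$E^tPE\succeq(BQ)^t\tilde P^{-1}BQ .$$
If the relay solves $Q$, Hadamard's inequality gives $\det(E^tPE)\le1$. By Markov's inequality, Facts 2 and 3, and Lemma 1, this has probability at most
$$\mathbb E\det\big((BQ)^t\tilde P^{-1}BQ\big)^{-u}\le(\nu+3u)^{u\ell}\,\mathbb E\Delta(BQ)^{-u}\le\big(\theta_0^{\,\ell}/\Delta(Q)\big)^u.$$

Now let $k\ge1$.

*Step 1: Conditioning on the first round.* Let $S$ be spanned by $S_1$ and the columns of $Q$, so that $g\ge g_0-2\ell$. Let $Y_1$ be the first member of $\mathcal N$ that satisfies Lemma 2 for $V=BQ$. Both $\sigma_1$ and $Y_1$ are functions of $(A,B)$.

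Fix a message $\sigma$ and a subspace $Y\in\mathcal N$. Consider running rounds $2,\dots,k$ on the matrix (7), starting from $\sigma$, whether or not $\sigma$ is the true first message. Let $\phi_{\sigma,Y}(\xi_Y)$ be the probability over $(R,Z)$ that this run solves $Q$. The event $\{(\sigma_1,Y_1)=(\sigma,Y)\}$ is determined by $\xi_Y$, which is independent of $(R,Z)$. The success probability of the relay is therefore
$$p=\mathbb E\,\phi_{\sigma_1,Y_1}(\xi_{Y_1}).\tag{10}$$

*Step 2: Combining $L$ copies.* We claim that for each fixed $(\sigma,Y)$,
$$\mathbb E_{\mu_0}\Big[\big(\phi_{\sigma,Y}\,\Delta(B_YQ)^u\big)^L\Big]\le(\theta_{k-1}\Lambda)^{uL\ell}.\tag{11}$$
Condition on $B_Y$. We may assume $\Delta(B_YQ)>0$. Draw independent copies $(R_i,Z_i)$, $i=1,\dots,L$, according to (6). Then $\phi_{\sigma,Y}^L$ is the probability that the run solves $Q$ on all the matrices
$$P_i=J^tP'J+K_i^tR_iK_i .$$

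Condition on these copies as well. Under $\mu_0$, the matrix $P'$ still has law $W_{h-\ell}(h-\ell+\nu)$, while $J$, $K_i$ and $R_i$ are now constants. Each restriction $P_i|_{S_j}$ can be computed from $P'|_{JS_j}$. Running the $L$ copies side by side thus gives a $(k-1,L\ell)$-relay for $P'$, with subspaces $JS_2,\dots,JS_k$. If the copies output $X_1,\dots,X_L$, let this relay output $[JX_1,\dots,JX_L]$. By Lemma 3, whenever all the copies succeed, it solves
$$Q'=\begin{bmatrix}Q&\cdots&Q\\ Z_1B_YQ&\cdots&Z_LB_YQ\end{bmatrix}.$$
Deleting rows cannot increase $\Delta$. So by (6),
$$\Delta(Q')\ge\Delta(B_YQ)^L\,\frac{\Delta([G_1,\dots,G_L])}{\prod_i\det R_i}.$$
The Gram matrix of $[G_1,\dots,G_L]$ has law $W_{L\ell}(g-\ell)$ and is independent of the $R_i$. In particular, $Q'$ has full column rank almost surely.

Since $h-\ell\ge n-L\ell$ and $(L\ell)L^{k-1}\le u$, the induction hypothesis applies. All copies succeed with conditional probability at most $\theta_{k-1}^{uL\ell}\Delta(Q')^{-u}$. Averaging over the copies with Fact 3 gives
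$$\mathbb E\big[\Delta(Q')^{-u}\mid B_Y\big]\le\Delta(B_YQ)^{-uL}\left(\frac{g+\nu+2u}{g-\ell-L\ell-2u}\right)^{uL\ell}.$$
The ratio is at most $\Lambda$ by (5), which proves (11).

*Step 3: Paying for the first message.* Write the integrand of (10) as $\Phi_1\Phi_2\Phi_3$, where
$$\Phi_1=\phi_{\sigma,Y}\,\Delta(B_YQ)^u\,\omega^{-1/L},\qquad \Phi_2=\Delta(B_YQ)^{-u},\qquad \Phi_3=\omega^{1/L},$$
all evaluated at $(\sigma,Y)=(\sigma_1,Y_1)$ and at $\xi_{Y_1}$. The norms below are moment norms.

Bound $\Phi_1^L$ by the sum of the corresponding terms over all pairs $(\sigma,Y)$. In each term, the factor $\omega^{-1}$ converts $\mu$ into $\mu_0$. By (11),
$$\|\Phi_1\|_L\le\big(2^{(s+n)\ell}(3n)^{n\ell}\big)^{1/L}(\theta_{k-1}\Lambda)^{u\ell}.$$
The choice of $Y_1$ and Lemma 1 with $v=2u$ give
$$\|\Phi_2\|_2\le(\Lambda e^\eta)^{u\ell}\Delta(Q)^{-u}.$$
Since $\eta L/4\ge4$, summing Lemma 4 over $Y\in\mathcal N$ gives
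$$\|\Phi_3\|_4\le\|\Phi_3\|_{\eta L/4}\le(3n)^{8n\ell/(\eta L)}.$$
By the definition of $L$,
$$\log\Big[\big(2^{(s+n)\ell}(3n)^{n\ell}\big)^{1/L}(3n)^{8n\ell/(\eta L)}\Big]\le\frac{n\ell}{\eta L}\Big(\frac sn+10\log(3n)\Big)\le\eta u\ell .$$
As $1/L+1/2+1/4\le1$, Hölder's inequality yields
$$p\le\big(\theta_{k-1}\Lambda^2e^{2\eta}\big)^{u\ell}\Delta(Q)^{-u}=\big(\theta_k^{\,\ell}/\Delta(Q)\big)^u.\qquad∎$$

## 5. Performance Limits of Block Methods

### 5.1. Random Inputs

It remains to account for advice and adaptive block selection. The advice is independent of $q$, so its cost can be shared among many right hand sides. Adaptivity is handled by a union bound over schedules, which is affordable because the probability in Lemma 5 is exponentially small. Put
$$\Lambda_0=\frac{(n+2u)(\nu+3u)}{(n-3u)(\nu-2u)}.$$

**Theorem 1.** *Consider a block method with $a\ge1$ that makes at most $kw$ reads, where $k\ge0$ and $w\ge1$ are integers. Set $g_0=(m-b-w)d$. Suppose that (4) holds and that, with $L$ as in (9),*
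$$(a+n)L^k\le\eta^3n^2.\tag{12}$$
*Let $P\sim W_n(n+\nu)$ and $q\sim N(0,I)$ be independent. Then for every $\epsilon>0$,*
$$\Pr[\mathcal E\le\epsilon]\le2\Big[\epsilon^2\,\Lambda_0\,2^{mk/u}\,(\Lambda e^{2\eta})^{2k+1}\Big]^{u/2}.\tag{13}$$

*Proof.* Fix the method's random string and a tolerance $\tau>0$. Divide the run into $k$ epochs of at most $w$ reads. Its *schedule* is $\mathcal I=(I_1,\dots,I_k)$, where $I_j$ is the set of labels of the blocks cached at the start of epoch $j$ or read during it. We have $|I_j|\le b+w$, and there are at most $2^{mk}$ such schedules.

An advice string $\alpha$, a schedule $\mathcal I$ and a vector $q$ define a $(k,1)$-relay. The subspace $S_j$ is spanned by the coordinates in the blocks $I_j$, under the partition specified by $\alpha$. Since $P$ is symmetric, $P|_{S_j}$ determines these blocks. Round $j$ simulates epoch $j$ and passes on the state and the set of cached labels, using at most $s+m\le s+n$ bits. If the simulation needs a block outside $I_j$, the round sends the zero message. When $\alpha$ and $\mathcal I$ are the true advice and schedule, the relay outputs $\hat x$.

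Let $\psi_{\alpha,\mathcal I}(P)$ be the probability over $q$ that the output $x$ of this relay satisfies $\|x-x_{\rm opt}\|_P^2\le\tau$. Set $\ell=\lceil a/(\eta u)\rceil$. Then $\ell\le(a+n)/(\eta u)$, so (12) gives $\ell L^k\le u$. Because the advice depends only on $P$,
$$\Pr\big[\|\hat x-x_{\rm opt}\|_P^2\le\tau\big]\le\sum_{\mathcal I}\mathbb E\max_\alpha\psi_{\alpha,\mathcal I}\le\sum_{\mathcal I}\Big(\sum_\alpha\mathbb E\,\psi_{\alpha,\mathcal I}^{\,\ell}\Big)^{1/\ell}.$$

The expectation $\mathbb E\psi_{\alpha,\mathcal I}^{\,\ell}$ is the probability of success on all $\ell$ columns of an independent Gaussian matrix $G$. Given $G$, these runs form a $(k,\ell)$-relay. After its output is scaled by $\tau^{-1/2}$, success means solving $\tau^{-1/2}G$. By Lemma 5 and Fact 3,
$$\mathbb E\,\psi_{\alpha,\mathcal I}^{\,\ell}\le(\tau\theta_k)^{u\ell}\,\mathbb E\Delta(G)^{-u}\le\Big(\frac{\tau\theta_k}{n-3u}\Big)^{u\ell}.$$
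Since $2^{a/\ell}\le e^{\eta u}$, we obtain
$$\Pr\big[\|\hat x-x_{\rm opt}\|_P^2\le\tau\big]\le2^{mk}\Big(\frac{e^\eta\tau\theta_k}{n-3u}\Big)^u.\tag{14}$$

By Fact 2(b), $\|x_{\rm opt}\|_P^2=q^tP^{-1}q$ is distributed as the ratio of independent $\chi^2_n$ and $\chi^2_{\nu+1}$ variables. Markov's inequality and Fact 3 give
$$\Pr\big[\epsilon^2\|x_{\rm opt}\|_P^2>\tau\big]\le\Big(\frac{\epsilon^2(n+2u)}{\tau(\nu-2u)}\Big)^u.\tag{15}$$
If $\mathcal E\le\epsilon$, then one of the events in (14) and (15) occurs. Choosing $\tau$ to make the two bounds equal proves (13). ∎

### 5.2. Worst-Case Inputs

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge4$, $b\le m/2$, $a\ge n$, $s\ge n\log n$, $\kappa\ge100$ and $0<\epsilon\le1/2$. Suppose a block method with $T$ reads returns an $\epsilon$-close solution with probability at least $1/2$, for every $q\neq0$ and every $P$ with spectrum in $[1/\kappa,1]$. Then $T$ satisfies (2).*

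*Proof.* Let $M$ be the minimum in (2), and suppose that $T<m(cM-1)$. Then $cM>1$, and so $n\ge n^2/a\ge\kappa^{1/c}$. By choosing $c$ small, we may thus assume that $n/\kappa$ exceeds any given constant. Put
$$z=\sqrt{\min(\kappa,d)},\qquad \nu=\min\{n,\lceil10n/z\rceil\},\qquad u=\lceil n/(50z)\rceil,$$
$$w=\lfloor m/4\rfloor,\qquad k=\lceil T/w\rceil .$$
Then $g_0\ge n/4$ and $u\le\nu/40$. Hence (4) holds and $\Lambda_0<4/3$. Also $w\ge m/8$, so $k+2\le8cM$.

We have $\log L=O(\log(\kappa s/n))$. For small $c$, the second term in $M$ therefore gives $L^{k+2}\le n^2/a$. Since $L\ge\eta^{-3}\ge2$ and $a\ge n$, this implies (12).

Each of $\Lambda-1$, $\eta$ and $m/u$ is $O(1/z)$. For the last of these, note that $m/u\le50z/d\le50/z$. For small $c$, the first term in $M$ therefore gives
$$2^{mk/u}(\Lambda e^{2\eta})^{2k+1}\le e^{O(cM/z)}\le1/\epsilon .$$
By Theorem 1, every method with these resources succeeds on the Wishart input with probability at most $2(2/3)^{u/2}<1/4$.

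On the other hand, apply Fact 4 with $y=\nu/(10\sqrt n)$, and note that $\nu\ge10n/\sqrt\kappa$. With probability at least $1-2e^{-n/(2\kappa)}\ge1/2$, the singular values of the Gaussian factor of $P$ lie in $[0.3\nu/\sqrt n,\ 3\sqrt n]$. The spectrum of $P/(9n)$ then lies in $[1/\kappa,1]$. Running the assumed method on $P/(9n)$ and rescaling its output succeeds with probability at least $1/4$, a contradiction. ∎

For $a\le n^{2-\Omega(1)}$, $s=n\,\mathrm{polylog}\,n$ and $\kappa=O(\log^2n)$, the second term in (2) is $\Omega(\log n/\log\log n)$. This gives the bound stated in the abstract. In that range, the Chebyshev method of Section 2.1 matches it with $s=O(n\log n)$, no advice and no cache.

## 6. Limits of Partitioning and Caching Strategies

### 6.1. Partitioning

Preprocessing is free in Theorem 2, so the method may use the best partition for the given matrix, however hard that partition is to find.

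**Corollary 1.** *Let $0\le p<1/2$. Consider block methods with $m\ge4$, $d\to\infty$, $b\le m/2$, $a\le n^{2-\Omega(1)}$ and $s\le n^{1+o(1)}$. No choice of partition, selection rule and update rule guarantees an $\epsilon$-close solution, with probability at least $1/2$, in $O(m\lambda_\Pi^{-p}\log(1/\epsilon))$ reads. This holds even if the method is given a number $\kappa$ such that the spectrum lies in $[1/\kappa,1]$.*

*Proof.* By (1), such a method would need only $O(m\kappa^p)$ reads for $\epsilon=1/2$. Fix $\kappa\ge100$ and let $n\to\infty$, padding $a$ and $s$ if necessary. The second term in (2) tends to infinity, so Theorem 2 requires at least $m(c\sqrt\kappa\log2-1)$ reads. These bounds conflict for large $\kappa$. ∎

The GBCD guarantee has $p=1$, and acceleration attains $p=1/2$ in exact arithmetic. Corollary 1 is consistent with the experiment in which TBG beat conjugate gradient, because their matrix was constructed to be nearly block diagonal.

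### 6.2. Caching

A cache shortens each sweep, and eliminating the cached variables improves the conditioning. On Wishart inputs, the lower bound matches both effects.

**Theorem 3.** *Fix $\delta\in(0,1]$, $\gamma\in[0,1)$ and an integer $j\ge1$, and put*
$$\varrho=\frac{1-\gamma}{1-\gamma+\delta}.$$
*Let $m,d\to\infty$, with $b=\lfloor\gamma m\rfloor$ and a budget of $j(m-b)$ reads. Let $P\sim W_n(n+\lfloor\delta n\rfloor)$ and $q\sim N(0,I)$ be independent.*

*(a) Every block method with $a\le n^{2-\Omega(1)}$ and $s\le n^{1+o(1)}$ has $\mathcal E>\varrho^{4j+1}$ with probability tending to one.*

*(b) Some block method with no advice and $s=O(n\log n)$ has $\mathcal E\le3\varrho^{j/2}$ with probability tending to one.*

*Proof.* (a) Apply Theorem 1 with $\nu=\lfloor\delta n\rfloor$, $w=\lceil(m-b)/2\rceil$, $k=2j$ and $u=\lceil\eta_0n\rceil$, for a small constant $\eta_0>0$. Then $L=n^{o(1)}$, $m/u\to0$ and $g_0/n\to(1-\gamma)/2$. Hence (4) and (12) hold for large $n$.

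Take $\epsilon=\varrho^{4j+1}$. As $n\to\infty$ and then $\eta_0\to0$, the bracket in (13) tends to
$$\Big[\varrho^2\Big(1+\frac{2\delta}{1-\gamma}\Big)\Big]^{4j+1}.$$
This is less than one, because $\varrho^{-2}=(1+\frac\delta{1-\gamma})^2$. So for a sufficiently small fixed $\eta_0$, the bound (13) tends to zero.

(b) Keep the first $b$ blocks in the cache, and let $S$ be spanned by their coordinates. The matrices $A$ and $B$ are then always available. A product with $\tilde P=P_{CC}-BAB^t$ costs $m-b$ reads.

By Facts 2(a) and 4, with probability tending to one the spectrum of $\tilde P/n$ lies in a deterministic interval whose endpoints converge to $(\sqrt{1-\gamma+\delta}\pm\sqrt{1-\gamma})^2$. For the limiting interval, the ratio $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ equals $\sqrt\varrho$. With the suitably rescaled polynomial of Fact 1, compute
$$\hat x_C=p(\tilde P)(q_C-Bq_S),\qquad \hat x_S=A^{-1}q_S-B^t\hat x_C .$$
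The exact solution satisfies the same formulas with $\tilde P^{-1}$ in place of $p(\tilde P)$. By (3),
$$\|\hat x-x_{\rm opt}\|_P=\|\hat x_C-(x_{\rm opt})_C\|_{\tilde P}\le(2+o(1))\varrho^{j/2}\|x_{\rm opt}\|_P .$$
Since $j$ is fixed and $\kappa(P)=O(1)$ with probability tending to one, rounding to $O(\log n)$ bits per entry changes $\mathcal E$ by $o(1)$. ∎

The coefficients of $j$ in the two exponents differ by a factor of eight, whatever the values of $\delta$ and $\gamma$. When $\gamma=0$, the method in (b) is plain Chebyshev iteration.

## 7. Conclusion

For methods with nearly linear working memory and subquadratic advice, the worst-case cost of a UQP is $\Theta(m\sqrt\kappa\log(1/\epsilon))$ block reads, within the parameter range stated in the abstract. In that range, greedy selection, optimal partitioning, stored preconditioners and a cache of half the rows together gain at most a constant factor over Chebyshev iteration.

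Two restrictions remain. The bound stops growing at about $\log n/\log(\kappa s/n)$ sweeps, because each eliminated epoch multiplies the number of right hand sides by $L$. For $d<\kappa$, the union bound over schedules replaces $\sqrt\kappa$ by $\sqrt d$. We do not know whether either restriction can be removed for general block methods, nor the exact constant in Theorem 3.
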